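# Optimal Rates for the Block Conditional Gradient Method with Random Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic block conditional gradient method of Beck, Pauwels and Sabach when the $N$ blocks are visited in a fresh random order at every iteration. For the stepsize $2/(k+2)$, we prove that the expected error after $k$ iterations is $O(C/k)$ plus a lower order term, where $C$ is a sum of block curvature constants. The leading term improves the known estimate by a factor of order up to $N$, and for quadratic objectives it matches that of independent block sampling. We also improve the rate for the optimality measure and show that both leading terms are tight. If smoothness is assumed only on the feasible set, at most a logarithmic factor is lost. Improved rates are obtained for adaptive stepsizes as well.

## 1. Introduction

In many large convex problems, minimizing a linear function over the feasible set is much cheaper than projecting onto it. This is the setting of the conditional gradient method [6, 7]. When the feasible set is a product of $N$ sets, the linear oracle can be called on one block at a time, and the order of the calls becomes part of the algorithm.

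The random block conditional gradient method (RBCG) of Lacoste-Julien, Jaggi, Schmidt and Pletscher [9] draws the blocks independently. Its rate depends on the sum of the block curvatures, which can be $N$ times smaller than the global curvature. Beck, Pauwels and Sabach [2] analyzed the cyclic method (CBCG), which updates each block once per iteration. For the predefined stepsize they proved the error bound $2C_1/(k+1)$, and for the adaptive stepsize the bound $NC_2/(k+4)$ [2, Theorems 4.5 and 4.13]. For blocks of equal diameter and norm, these constants exceed the sum of the block curvatures by factors of order at least $\sqrt N$ and $N^2$, respectively. Numerical constants were refined in [4]. More general schedules were treated in [3], where the bound for cyclic short steps is of order $N$ times the classical one.

These estimates are the same for all block orders. In the structured SVM experiment of [2], however, the variant that draws a new random permutation at each iteration (CBCG-P) performed best and the fixed order performed worst. The authors asked for constants that do not grow with $N$, and for a theoretical account of the differences between the orders. To our knowledge, no better estimate has been published for CBCG-P on their model.

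Random permutations have been analyzed for related methods. Li and Sun [10] recently proved that permuted coordinate gradient descent matches independent sampling on unconstrained smooth strongly convex problems, whereas a fixed order can be much slower [17]. Their proof relies on unconstrained gradient steps. Conditional gradient methods are dual to subgradient methods [1, 9], for which the published results are less favorable. The bound of Liu and Zhou [11] for reshuffling on nonsmooth strongly convex problems loses a factor $\sqrt N$ against independent sampling, and Koren, Livni, Mansour and Sherman [8] proved a related lower bound.

In this work we show that the function values of CBCG-P suffer no such loss. Let $C$ and $\Gamma$ be the block and global curvature constants defined in (2.2). They satisfy $C\le\Gamma\le NC$ and $C_1\ge2\Gamma$. Under the assumptions of [2] and with the same predefined stepsize, we prove that the objective $H$ satisfies
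$$
\mathbb E H(x^k)-H^*\le\min\left\{\frac{17\,\Gamma}{k+1},\ \frac{120\chi C}{k+1}+\frac{(42+20\ln k)\Gamma}{k(k+1)}\right\}.
$$
Here $\chi=1$ if the smooth term is convex and smooth on the whole space, and $\chi=O(1+\ln(\Gamma/C))$ otherwise. The number of blocks does not appear. For the optimality measure we obtain the leading term $\chi\sqrt{C\Gamma}/k$. For the adaptive stepsize of [2] we reduce the leading constant from at least $4N^2C$ to $12N^{1/3}C$, and a simple variant of that stepsize attains $21C$ when $\chi=1$.

The proof has two parts. First, we bound the bias caused by sampling without replacement in terms of the distance between the gradient and its running average. Second, we show that this distance is controlled by the expected progress of the iteration itself. No continuity of the linear oracle is required.

Section 2 presents the model and the algorithm. Section 3 studies the optimality measure along a random permutation, and Section 4 contains the convergence analysis. Lower bounds are given in Section 5, and Section 6 compares the results with earlier ones.

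**Conventions.** Vector norms are Euclidean and matrix norms are spectral. Subscripts on points denote blocks. For a random vector $Y$ we write $\|Y\|_{\mathbb E}=(\mathbb E\|Y\|^2)^{1/2}$. We assume $N\ge2$ and put $\lambda=1+\ln N$.

## 2. The Optimization Model and Algorithm

### 2.1 Problem Formulation and Assumptions

The problem is
$$
\min_x\Big\{H(x)\equiv F(Ax)+\sum_{i=1}^Ng_i(x_i)\Big\},\qquad Ax=\sum_{i=1}^NA_ix_i\in\mathbb R^m. \tag{2.1}
$$
We keep the two standing assumptions of [2].

**Assumption 1.** (i) Each $g_i$ is proper, closed and convex. Its domain $X_i$ is compact with diameter $D_i$, and $g_i$ is Lipschitz on $X_i$.

(ii) Let $X=X_1\times\dots\times X_N$ and $W=AX$. The function $F$ is convex on $W$ and continuously differentiable near $W$, and $\nabla F$ is $L$-Lipschitz on $W$.

**Assumption 2.** The constants $\beta_i\in(0,L]$ satisfy $\|\nabla F(Ax+A_iu)-\nabla F(Ax)\|\le\beta_i\|A_iu\|$ whenever $x\in X$ and $x_i+u\in X_i$.

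The choice $\beta_i=L$ is always valid. We write $f=F\circ A$, $g=\sum_ig_i$, $\beta_{\min}=\min_i\beta_i$ and $D^2=\sum_iD_i^2$. We fix a minimizer $x^*$, with value $H^*$. Our estimates involve the constants
$$
c_i=L\operatorname{diam}(A_iX_i)^2,\qquad C=\sum_{i=1}^Nc_i,\qquad \Gamma=L\operatorname{diam}(W)^2. \tag{2.2}
$$
We exclude the trivial case $C=0$. We have
$$
C\le\Gamma\le NC.
$$
The second inequality follows from the triangle and Cauchy–Schwarz inequalities. For the first, take a longest vector $v_i$ in each set $A_i(X_i-X_i)$. Every sum $\sum_i\pm v_i$ lies in $W-W$, and its squared norm has mean $C/L$ over independent random signs.

We call $F$ *globally smooth* if it is convex with an $L$-Lipschitz gradient on all of $\mathbb R^m$. We set
$$
\chi=1\ \text{ if $F$ is globally smooth},\qquad \chi=2+\lceil\log_4(2\Gamma/C)\rceil\ \text{ otherwise}.
$$
The *quadratic case* means $F=\frac12\|\cdot\|^2$ and $L=1$. It covers every convex quadratic $f$, since linear terms can be moved into the $g_i$.

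Let $y(w)$ be the orthogonal projection of $\nabla F(w)$ onto the span of $W-W$. This span contains every set $A_i(X_i-X_i)$. For $w,w'\in W$ define the Bregman distance
$$
\mathcal D(w',w)=F(w')-F(w)-\langle y(w),w'-w\rangle\in\Big[0,\tfrac L2\|w'-w\|^2\Big].
$$

**Lemma 2.1.** *Let $w,w'\in W$.*

*(a) If $F$ is globally smooth, then $\|y(w')-y(w)\|^2\le2L\,\mathcal D(w',w)$.*

*(b) In general, for every integer $r\ge1$,*
$$
\|y(w')-y(w)\|\le\sqrt{rL\,\mathcal D(w',w)}+2^{-r}L\|w'-w\|.
$$

Part (a) follows from [13, Theorem 2.1.5], and it was used for block conditional gradient methods in [3]. A function that is convex and smooth on $W$ need not have a global extension with the same properties [5]. This is the reason for part (b), which is proved in Appendix A.

### 2.2 The CBCG-P Method

> **CBCG-P: Cyclic Block Conditional Gradient with Random Permutations**
>
> **Initialization.** Choose $x^0\in X$.
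>
> **General Step.** For $k=0,1,\dots$:
>
> (i) Draw a uniformly random permutation $(i_0,\dots,i_{N-1})$ of the blocks, independently of the past, and set $z^0=x^k$.
>
> (ii) For $t=0,\dots,N-1$, with $i=i_t$, compute
> $$p^t\in\operatorname*{argmin}_{p\in X_i}\{\langle\nabla_if(z^t),p\rangle+g_i(p)\}$$
> and choose $\alpha_t\in[0,1]$. Obtain $z^{t+1}$ from $z^t$ by replacing block $i$ with $z^t_i+\alpha_t(p^t-z^t_i)$.
>
> (iii) Set $x^{k+1}=z^N$.

Ties in step (ii) may be broken by any rule that depends only on the current block and the past. We write $h_0=H(x^0)-H^*$.

## 3. The Optimality Measure along a Random Permutation

As in [2], define for $z\in X$
$$
S_i(z)=\max_{p\in X_i}\{\langle\nabla_if(z),z_i-p\rangle+g_i(z_i)-g_i(p)\},\qquad S(z)=\sum_{i=1}^NS_i(z).
$$
The usual analysis rests on the inequality $S(z)\ge H(z)-H^*$. In this section we prove a substitute in which each $S_i$ is evaluated at the point where the algorithm visits block $i$.

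Here and in the one-iteration lemmas of Section 4, we fix $k$ and condition on the preceding iterations. Thus $x=x^k$ is not random, and $\mathbb E$ refers to the current permutation. Put
$$
h=H(x)-H^*,\quad h^+=H(x^{k+1})-H^*,\quad w^t=Az^t,\quad y^t=y(w^t),\quad \bar y^t=\frac1t\sum_{s=0}^{t-1}y^s,
$$
and
$$
\ell_i(y,p)=\langle y,A_i(x_i-p)\rangle+g_i(x_i)-g_i(p),\qquad \varphi_i(y)=\max_{p\in X_i}\ell_i(y,p)\ge0.
$$
Block $i_t$ has not moved before time $t$, so $S_{i_t}(z^t)=\varphi_{i_t}(y^t)=\ell_{i_t}(y^t,p^t)$. The quantity to be bounded from below is
$$
G=\sum_{t=0}^{N-1}\mathbb E\,\varphi_{i_t}(y^t).
$$

Let $\mathcal F_s$ be generated by $i_0,\dots,i_{s-1}$. Then $y^s$ is $\mathcal F_s$-measurable. Given $\mathcal F_s$, each $i_\tau$ with $\tau\ge s$ is uniform on the unvisited blocks. Hence, for every function $\psi$,
$$
\mathbb E\,\psi(i_\tau,y^s)=\mathbb E\,\psi(i_s,y^s),\qquad s\le\tau<N. \tag{3.1}
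$$

Given nonrandom vectors $v_1,\dots,v_N$ with mean $\bar v$, put $V=\sum_i\|v_i\|^2$ and
$$
\xi_t=\frac1{N-t}\sum_{\tau=t}^{N-1}v_{i_\tau}-\bar v,\qquad \delta_t=\mathbb E\langle y^t,v_{i_t}-\bar v\rangle,\qquad 0\le t<N.
$$
We have $\xi_t=\mathbb E[v_{i_\tau}-\bar v\mid\mathcal F_t]$ for all $\tau\ge t$. Thus $(\xi_t)$ is a martingale with $\xi_0=0$, and
$$
\delta_t=\mathbb E\langle y^t,\xi_t\rangle,\qquad \|\xi_t\|_{\mathbb E}^2\le\frac{tV}{N(N-1)(N-t)}. \tag{3.2}
$$
The inequality follows from the variance formula for a sample of size $N-t$ drawn without replacement. These are standard tools in the analysis of reshuffling [12, 15]. The numbers $\delta_t$ would vanish under independent sampling, and the next lemma bounds their sum.

**Lemma 3.1.** *Suppose that*
$$
\|y^t-\bar y^t\|_{\mathbb E}\le\eta\sqrt{(t+1)/t},\qquad 1\le t<N. \tag{3.3}
$$
*Then $\big|\sum_{t=0}^{N-1}\delta_t\big|\le\pi\eta\sqrt V$.*

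*Proof.* Let $\bar\delta_t=\frac1t\sum_{s<t}\delta_s$. The martingale property gives $\delta_s=\mathbb E\langle y^s,\xi_t\rangle$ for $s\le t<N$, so $\bar\delta_t=\mathbb E\langle\bar y^t,\xi_t\rangle$. Since $\bar\delta_1=0$ and $\bar\delta_{t+1}-\bar\delta_t=(\delta_t-\bar\delta_t)/(t+1)$, we obtain the identity
$$
\sum_{t=0}^{N-1}\delta_t=N\bar\delta_N=\sum_{t=1}^{N-1}\frac N{t+1}\,\mathbb E\langle y^t-\bar y^t,\xi_t\rangle.
$$
By (3.2), (3.3) and $Nt\le(N-1)(t+1)$, the $t$th term on the right has absolute value at most
$$
\eta\sqrt{\frac{NV}{(N-1)(t+1)(N-t)}}\le\frac{\eta\sqrt V}{\sqrt{t(N-t)}}.
$$
The function $u\mapsto(u(N-u))^{-1/2}$ is convex on $(0,N)$, so its value at $t$ is at most its integral over $[t-\frac12,t+\frac12]$. Its integral over $(0,N)$ equals $\pi$, which gives the claim. ∎

**Lemma 3.2.** *Let $v_i=A_i(x_i-x_i^*)$, so that $V\le C/L$. Then, for $0\le t<N$,*
$$
N\,\mathbb E\,\varphi_{i_t}(y^t)\ge h-\mathbb E\,\mathcal D(w^0,w^t)+N\delta_t. \tag{3.4}
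$$
*Consequently, if (3.3) holds, then*
$$
G\ge h-\max_{t<N}\mathbb E\,\mathcal D(w^0,w^t)-\pi\eta\sqrt{C/L}. \tag{3.5}
$$

*Proof.* Since $i_t$ is uniformly distributed,
$$
\mathbb E\,\varphi_{i_t}(y^t)\ge\mathbb E\,\ell_{i_t}(y^t,x^*_{i_t})=\delta_t+\frac1N\,\mathbb E\big[\langle y^t,w^0-Ax^*\rangle+g(x)-g(x^*)\big].
$$
The expression in brackets equals $h+\mathcal D(Ax^*,w^t)-\mathcal D(w^0,w^t)$, and $\mathcal D\ge0$. This proves (3.4). Averaging over $t$ and applying Lemma 3.1 gives (3.5). ∎

We will verify (3.3) through bounds on the increments of $y^t$.

**Lemma 3.3.** *Let $r,\zeta,b_0,\dots,b_{N-1}\ge0$ and $Q=\sum_sb_s$. Suppose that*
$$
\|y^t-y^s\|_{\mathbb E}\le\sqrt{rL(t-s)b_s}+\zeta,\qquad 0\le s<t<N. \tag{3.6}
$$

*(a) Condition (3.3) holds with $\eta=\sqrt{rLQ/2}+\zeta$.*

*(b) If $r=2$ and $\zeta=0$, then $\|y^t-y^0\|_{\mathbb E}^2\le18\lambda LQ$ for all $t<N$.*

*Proof.* For (a), average (3.6) over $s<t$ and use
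$$
\sum_{s<t}\sqrt{(t-s)b_s}\le\sqrt{Q\,t(t+1)/2}.
$$
For (b), let $t\ge1$ and write
$$
y^t-y^0=(y^t-\bar y^t)+\sum_{\tau=1}^{t-1}\frac{y^\tau-\bar y^\tau}{\tau+1}.
$$
By (a), the first term has norm at most $\sqrt{2LQ}$. By (3.6), $\|y^\tau-\bar y^\tau\|_{\mathbb E}\le\sqrt{2L/\tau}\sum_{s<\tau}\sqrt{b_s}$. Since $\frac1{(\tau+1)\sqrt\tau}\le\frac2{\sqrt\tau}-\frac2{\sqrt{\tau+1}}$, the norm of the sum is at most
$$
2\sqrt{2L}\sum_{s=0}^{N-1}\sqrt{\frac{b_s}{s+1}}\le2\sqrt{2\lambda LQ}.
$$
The total is at most $3\sqrt{2\lambda LQ}$. ∎

## 4. Convergence Analysis of the CBCG-P Method

We treat the predefined stepsize in Section 4.1 and adaptive stepsizes in Section 4.2. Both analyses start from the following lemma. Put
$$
d^t=w^{t+1}-w^t=\alpha_tA_{i_t}(p^t-x_{i_t}),
$$
and note that $\beta_{i_t}\|d^t\|^2\le L\|d^t\|^2\le\alpha_t^2c_{i_t}$.

**Lemma 4.1.** *For any stepsizes and all $0\le s<t\le N$,*
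$$
H(z^{s+1})\le H(z^s)-\alpha_s\varphi_{i_s}(y^s)+\tfrac12\beta_{i_s}\|d^s\|^2, \tag{4.1}
$$
$$
\mathcal D(w^t,w^s)\le\sum_{\tau=s}^{t-1}\Big[\alpha_\tau\varphi_{i_\tau}(y^s)-\alpha_\tau\varphi_{i_\tau}(y^\tau)+\tfrac12\alpha_\tau^2c_{i_\tau}\Big]. \tag{4.2}
$$

*Proof.* Integrating the inequality of Assumption 2 along a step gives
$$
F(w^{\tau+1})-F(w^\tau)\le\langle y^\tau,d^\tau\rangle+\tfrac12\beta_{i_\tau}\|d^\tau\|^2.
$$
Together with the convexity of $g_{i_\tau}$, this yields (4.1). For (4.2), subtract $\langle y^s,d^\tau\rangle$ from both sides, sum over $\tau=s,\dots,t-1$, and use
$$
\langle y^\tau-y^s,d^\tau\rangle=\alpha_\tau\big[\ell_{i_\tau}(y^s,p^\tau)-\ell_{i_\tau}(y^\tau,p^\tau)\big]\le\alpha_\tau\big[\varphi_{i_\tau}(y^s)-\varphi_{i_\tau}(y^\tau)\big].\qquad∎
$$

Inequality (4.1) is [2, Lemma 4.1]. Through the duality of [1], inequality (4.2) is the basic mirror descent estimate with an earlier iterate as the comparison point, a device used in [16]. It is useful here because (3.1) turns each term $\varphi_{i_\tau}(y^s)$, in expectation, into the gap that the algorithm encounters at time $s$.

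### 4.1 Analysis for the Predefined Stepsize Strategy

In iteration $k$, every block uses the stepsize
$$
\alpha_t=\theta=\theta_k\equiv\frac2{k+2}. \tag{4.3}
$$

**Lemma 4.2.** *Let $Q=\theta G+\theta^2C/2$. Then*
$$
\mathbb E\,h^+\le h-\theta G+\tfrac12\theta^2C=h-Q+\theta^2C, \tag{4.4}
$$
$$
G\ge h-\tfrac12\theta^2\Gamma-\pi\min\big\{\theta\sqrt{C\Gamma},\ \sqrt{\chi CQ}\big\}. \tag{4.5}
$$
*In the quadratic case we also have*
$$
G\ge h-9\lambda Q-\pi\sqrt{CQ}. \tag{4.6}
$$

*Proof.* Summing (4.1) gives (4.4).

For $s<t$ we have $w^t-w^s=\theta A(x'-x)$ for some $x'\in X$, so $L\|w^t-w^s\|^2\le\theta^2\Gamma$. Therefore $\mathcal D(w^0,w^t)\le\theta^2\Gamma/2$, and (3.3) holds with $\eta=\theta\sqrt{L\Gamma}$. By (3.5), this proves (4.5) with the first entry of the minimum.

For the second entry, put
$$
b_s=\theta\,\mathbb E\,\varphi_{i_s}(y^s)+\frac{\theta^2C}{2N},
$$
so that $\sum_sb_s=Q$. Drop the nonpositive terms in (4.2), take expectations and apply (3.1). This gives
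$$
\mathbb E\,\mathcal D(w^t,w^s)\le(t-s)\,b_s.
$$
By Lemma 2.1, condition (3.6) holds with
$$
(r,\zeta)=(2,0)\ \text{ if $F$ is globally smooth},\qquad (r,\zeta)=\big(\chi-2,\ \theta\sqrt{LC/2}\big)\ \text{ otherwise}. \tag{4.7}
$$
In the second case we used $4^{-r}\Gamma\le C/2$. In that case, moreover, $\zeta\le\sqrt{LQ}$ and $(\sqrt{r/2}+1)^2\le r+2=\chi$. Hence in both cases Lemma 3.3(a) gives (3.3) with $\eta=\sqrt{\chi LQ}$, and (3.5) completes the proof of (4.5).

In the quadratic case, $\mathcal D(w^0,w^t)=\frac12\|y^t-y^0\|^2$. Its expectation is at most $9\lambda Q$ by Lemma 3.3(b), so (3.5) gives (4.6). ∎

The next lemma relates $G$ to the optimality measure at the start of the iteration.

**Lemma 4.3.** $S(x)\le4\theta\sqrt{C\Gamma}+8G+9\sqrt{\chi\theta\Gamma G}$.

*Proof.* Write $S=S(x)$. We may assume $S>4\theta\sqrt{C\Gamma}$. Since $\Gamma\ge C$, this gives
$$
b_0=\frac{\theta S+\theta^2C/2}N\le\frac{9\theta S}{8N}.
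$$
Let $p_i$ maximize $\ell_i(y^0,\cdot)$, and define $\xi_t$ from the vectors $v_i=A_i(x_i-p_i)$. From $\varphi_i(y^t)\ge\varphi_i(y^0)+\langle y^t-y^0,v_i\rangle$ we get
$$
N\,\mathbb E\,\varphi_{i_t}(y^t)\ge S+N\,\mathbb E\langle y^t-y^0,\bar v+\xi_t\rangle.
$$
We have $N^2\|\bar v\|^2\le\Gamma/L$. For $t\le(N-1)/2$, (3.2) gives $N^2\|\xi_t\|_{\mathbb E}^2\le V\le\Gamma/L$. As $\mathbb E\xi_t=0$, it follows that $N\|\bar v+\xi_t\|_{\mathbb E}\le\sqrt{2\Gamma/L}$.

Now use (3.6) with the parameters (4.7), where $r\le2\chi$. For these $t$ we obtain
$$
N\,\mathbb E\,\varphi_{i_t}(y^t)\ge S-2\sqrt{\chi\Gamma tb_0}-\theta\sqrt{C\Gamma}\ge\frac{3S}4-\sqrt{\frac{9\chi\theta\Gamma St}{2N}}.
$$
The right side is at least $S/4$ if, in addition, $t\le NS/(18\chi\theta\Gamma)$. At least $N\min\{1/2,\,S/(18\chi\theta\Gamma)\}$ integers $t\ge0$ satisfy both restrictions. All terms of $G$ are nonnegative, so
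$$
G\ge\min\Big\{\frac S8,\ \frac{S^2}{72\chi\theta\Gamma}\Big\},
$$
and the claim follows. ∎

We also need an elementary lemma on sequences.

**Lemma 4.4.** *Let $K,\nu\ge0$, let $k_0\ge0$ be an integer with $k_0+\nu\ge1$, and put $\gamma_k=2/(k+\nu+2)$. Suppose that nonnegative numbers $a_k,e_k$ satisfy*
$$
a_{k+1}\le(1-\gamma_k)a_k+\gamma_k^{3/2}\sqrt{Ka_k}+\frac{e_k}{(k+\nu+1)(k+\nu+2)},\qquad k\ge k_0.
$$
*Then $u_k=(k+\nu)(k+\nu+1)a_k$ satisfies*
$$
u_k\le10Kk+5\Big(u_{k_0}+\sum_{j=k_0}^{k-1}e_j\Big),\qquad k\ge k_0.
$$

*Proof.* Multiplying the recursion by $(k+\nu+1)(k+\nu+2)$ gives
$$
u_{k+1}\le u_k+\sqrt{\frac{8Ku_k}{k+\nu}}+e_k\le\Big(\sqrt{u_k}+\sqrt{\frac{2K}{k+\nu}}\Big)^2+e_k.
$$
By induction,
$$
\sqrt{u_k}\le\sum_{j=k_0}^{k-1}\sqrt{\frac{2K}{j+\nu}}+\Big(u_{k_0}+\sum_{j=k_0}^{k-1}e_j\Big)^{1/2}.
$$
The first sum is at most $\sqrt{8Kk}$. Conclude with $(a+b)^2\le\frac54a^2+5b^2$. ∎

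We can now prove the main result. In the theorems, $\mathbb E$ denotes the expectation over all the permutations.

**Theorem 4.5 (Rate of CBCG-P with the predefined stepsize).** *Let $\{x^k\}$ be generated by CBCG-P with the stepsize (4.3), and put*
$$
R_k=\frac{120\chi C}{k+1}+\frac{(42+20\ln k)\,\Gamma}{k(k+1)}.
$$

*(a) For every $k\ge1$,*
$$
\mathbb EH(x^k)-H^*\le\min\Big\{\frac{17\,\Gamma}{k+1},\ R_k\Big\}.
$$

*(b) For every $n\ge1$,*
$$
\min_{n\le k<2n}\mathbb E\,S(x^k)\le16R_n+19\sqrt{\chi\Gamma R_n/n}.
$$
*The right side is $O(\chi\sqrt{C\Gamma}/n)$ when $n/(1+\ln n)\ge\Gamma/C$.*

*(c) In the quadratic case, with $\nu=18(1+\ln N)$, for every $k\ge1$,*
$$
\mathbb EH(x^k)-H^*\le\frac{140\,C}{k+1}+6(h_0+5C)\Big(\frac\nu{k+\nu}\Big)^2.
$$

*Proof.* Put $a_k=\mathbb EH(x^k)-H^*$.

(a) Inequality (4.4) and the first bound in (4.5) give
$$
a_{k+1}\le(1-\theta_k)a_k+(\pi+1)\theta_k^2\Gamma.
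$$
In particular, $a_1\le(\pi+1)\Gamma$. Multiplying by $(k+1)(k+2)$ and summing gives $k(k+1)a_k\le4(\pi+1)\Gamma k\le17\Gamma k$.

For the other bound, put $K=\pi^2\chi C$. By (4.5),
$$
Q\ge\theta G\ge\theta h-\tfrac12\theta^3\Gamma-\theta\sqrt{KQ}.
$$
Distinguishing the cases $Q\ge\theta h$ and $Q<\theta h$, we deduce
$$
Q\ge\theta h-\tfrac12\theta^3\Gamma-\theta^{3/2}\sqrt{Kh}.
$$
Insert this in (4.4), take total expectations and use Jensen's inequality:
$$
a_{k+1}\le(1-\theta_k)a_k+\theta_k^{3/2}\sqrt{Ka_k}+\theta_k^2C+\tfrac12\theta_k^3\Gamma.
$$
Lemma 4.4 applies with $\nu=0$, $k_0=1$ and $e_k=4C+4\Gamma/(k+2)$. It yields
$$
k(k+1)a_k\le(10\pi^2\chi+20)Ck+10(\pi+1)\Gamma+20\Gamma\ln k\le k(k+1)R_k.
$$

(b) Let $G_k$ be the value of $G$ in iteration $k$. Summing (4.4) gives
$$
\sum_{k=n}^{2n-1}\theta_k\,\mathbb EG_k\le a_n+\frac{2C}{n+1}\le\frac{61}{60}R_n.
$$
Since $\sum_{k=n}^{2n-1}\theta_k\ge2/3$, some $k$ in this range has $\mathbb EG_k\le2R_n$. For this $k$, Lemma 4.3, Jensen's inequality and $\theta_k\le2/(n+1)$ give
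$$
\mathbb E\,S(x^k)\le\frac{8\sqrt{C\Gamma}}{n+1}+16R_n+18\sqrt{\chi\Gamma R_n/n}.
$$
The first term is at most $\sqrt{\Gamma R_n/n}$, because $C/(n+1)\le R_n/120$.

(c) By (4.6) and $Q\ge\theta G$,
$$
Q\ge\gamma_k\big(h-\pi\sqrt{CQ}\big),\qquad \gamma_k=\frac{\theta_k}{1+9\lambda\theta_k}=\frac2{k+\nu+2}.
$$
With $K=\pi^2C$, the argument of (a) gives
$$
a_{k+1}\le(1-\gamma_k)a_k+\gamma_k^{3/2}\sqrt{Ka_k}+\theta_k^2C.
$$
Apply Lemma 4.4 with $k_0=0$ and $e_k=8C+8C\nu^2/(k+2)^2$. Since $\sum_{j<k}e_j\le8Ck+6C\nu^2$ and $\nu\ge18$,
$$
(k+\nu)(k+\nu+1)a_k\le(10\pi^2+40)Ck+5\nu(\nu+1)h_0+30C\nu^2\le140Ck+6\nu^2(h_0+5C).
$$
Dividing by $(k+\nu)(k+\nu+1)$ proves (c). ∎

### 4.2 Analysis for Adaptive Stepsize Strategies

The adaptive stepsize of [2] is
$$
\alpha_t=\min\Big\{1,\ \frac{S_{i_t}(z^t)}{\beta_{i_t}\|A_{i_t}(p^t-x_{i_t})\|^2}\Big\}. \tag{4.8}
$$
In the quadratic case, with $\beta_i=1$ and each $g_i$ affine on $X_i$, this is exact line search. We also consider the classical variant in which the denominator is replaced by its upper bound:
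$$
\alpha_t=\min\{1,\ S_{i_t}(z^t)/c_{i_t}\}. \tag{4.9}
$$
In both rules, $\alpha_t=1$ if the denominator vanishes.

**Lemma 4.6.** *Let $P=h-\mathbb E\,h^+$. Then $P\ge0$ and $h\le\sqrt{KP}+\kappa P$ in each of the following cases.*

| Case | Stepsize | Additional hypothesis | $K$ | $\kappa$ |
|---|---|---|---|---|
| (i) | (4.8) | none | $12N^{1/3}C$ | $3N^{2/3}\sqrt{L/\beta_{\min}}$ |
| (ii) | (4.8) | $A_i^TA_j=0$ for $i\ne j$ | $35\,CL/\beta_{\min}$ | $2L/\beta_{\min}$ |
| (iii) | (4.9) | $F$ globally smooth | $21C$ | $7\sqrt{N\lambda}$ |
| (iv) | (4.9) | quadratic case | $21C$ | $10\lambda$ |

*Proof.* Define
$$
q_i(y)=\max_{0\le\alpha\le1}\big\{\alpha\varphi_i(y)-\tfrac12\alpha^2c_i\big\}\ge0.
$$
By (4.1), under either rule step $t$ decreases $H$ by at least $q_{i_t}(y^t)$. For $1\le n\le N$, put $G^{(n)}=\sum_{t<n}\mathbb E\,\varphi_{i_t}(y^t)$ and $C'=nC/N$. Then $P\ge\alpha G^{(n)}-\alpha^2C'/2$ for all $\alpha\in[0,1]$. The choice $\alpha=\min\{1,G^{(n)}/C'\}$ gives either $P\ge(G^{(n)})^2/(2C')$ or $P\ge G^{(n)}-C'/2\ge C'/2$. In both cases,
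$$
G^{(n)}\le P+\sqrt{2CPn/N}. \tag{4.10}
$$
Also, since $\mathcal D(w^0,w^t)+\mathcal D(w^t,w^0)=\langle y^t-y^0,w^t-w^0\rangle$,
$$
\mathbb E\,\mathcal D(w^0,w^t)\le\|y^t-y^0\|_{\mathbb E}\,\|w^t-w^0\|_{\mathbb E}. \tag{4.11}
$$

*Case (i).* Rule (4.8) gives $\alpha_t\varphi_{i_t}(y^t)\ge\beta_{i_t}\|d^t\|^2$, so (4.1) implies
$$
\mathbb E\sum_{t=0}^{N-1}\beta_{i_t}\|d^t\|^2\le2P. \tag{4.12}
$$
By Assumption 2, $\|y^{t+1}-y^t\|^2\le L\beta_{i_t}\|d^t\|^2$. The Cauchy–Schwarz inequality then yields
$$
\|y^t-y^0\|_{\mathbb E}^2\le2LtP,\qquad \|w^t-w^0\|_{\mathbb E}^2\le2tP/\beta_{\min}.
$$
Take $n=\lceil N^{2/3}/2\rceil$ and $t<n$, so that $t\le N^{2/3}/2\le N/2$. For the vectors of Lemma 3.2, (3.2) gives $\|\xi_t\|_{\mathbb E}^2\le4tC/(LN^3)$. Using $\delta_t=\mathbb E\langle y^t-y^0,\xi_t\rangle$ and (4.11), we get
$$
N|\delta_t|\le t\sqrt{8CP/N}\le N^{1/6}\sqrt{2CP},\qquad \mathbb E\,\mathcal D(w^0,w^t)\le N^{2/3}\sqrt{L/\beta_{\min}}\,P.
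$$
Average (3.4) over $t<n$ and apply (4.10), noting that $N/n\le2N^{1/3}$:
$$
h\le(2+\sqrt2)N^{1/6}\sqrt{CP}+\big(2N^{1/3}+N^{2/3}\sqrt{L/\beta_{\min}}\big)P.
$$

*Case (ii).* The vectors $d^t$ are orthogonal, so (4.12) gives $\|w^t-w^s\|_{\mathbb E}^2\le2P/\beta_{\min}$ for all $s,t$. Thus $\mathbb E\,\mathcal D(w^0,w^t)\le LP/\beta_{\min}$, and (3.3) holds with $\eta=L\sqrt{2P/\beta_{\min}}$. By (3.5) and (4.10) with $n=N$,
$$
h\le(1+\pi)\sqrt{2CPL/\beta_{\min}}+(1+L/\beta_{\min})P.
$$

*Cases (iii) and (iv).* Rule (4.9) gives $\alpha_\tau\varphi_{i_\tau}(y^\tau)\ge\alpha_\tau^2c_{i_\tau}$. Hence the $\tau$th term in (4.2) is at most
$$
\alpha_\tau\varphi_{i_\tau}(y^s)-\tfrac12\alpha_\tau^2c_{i_\tau}\le q_{i_\tau}(y^s).
$$
By (3.1) and Lemma 2.1(a), condition (3.6) holds with $r=2$, $\zeta=0$ and $b_s=\mathbb E\,q_{i_s}(y^s)$. These numbers satisfy $\sum_sb_s\le P$. Lemma 3.3(a), (3.5) and (4.10) now give
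$$
h\le(\pi+\sqrt2)\sqrt{CP}+P+\max_{t<N}\mathbb E\,\mathcal D(w^0,w^t).
$$
By Lemma 3.3(b), $\|y^t-y^0\|_{\mathbb E}^2\le18\lambda LP$. In the quadratic case the maximum above is therefore at most $9\lambda P$, which proves (iv). In general,
$$
L\|d^\tau\|^2\le\alpha_\tau^2c_{i_\tau}\le2q_{i_\tau}(y^\tau),
$$
so $\|w^t-w^0\|_{\mathbb E}^2\le2NP/L$. By (4.11) the maximum is at most $6\sqrt{N\lambda}\,P$, which proves (iii). ∎

**Theorem 4.7 (Rate of CBCG-P with adaptive stepsizes).** *In each case of Lemma 4.6, and for $0<\varepsilon\le h_0$, we have $\mathbb EH(x^k)-H^*\le\varepsilon$ whenever*
$$
k\ge\frac K\varepsilon+2\kappa\ln\frac{h_0}\varepsilon.
$$

*Proof.* Let $a_j=\mathbb EH(x^j)-H^*$ and $P_j=a_j-a_{j+1}\ge0$. Lemma 4.6 and Jensen's inequality give $a_j\le\sqrt{KP_j}+\kappa P_j$. Suppose that $a_k>\varepsilon$. For $j<k$, divide by $a_j$ and use $\sqrt u\le(1+u)/2$ to obtain
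$$
1\le\frac{KP_j}{a_j^2}+\frac{2\kappa P_j}{a_j}\le K\Big(\frac1{a_{j+1}}-\frac1{a_j}\Big)+2\kappa\ln\frac{a_j}{a_{j+1}}.
$$
Summing over $j<k$ gives $k<K/\varepsilon+2\kappa\ln(h_0/\varepsilon)$, a contradiction. ∎

## 5. Further Discussions

We show that, for globally smooth $F$, the leading terms in Theorem 4.5 are optimal up to absolute constants. We then show that the theorem does not extend to a fixed order.

### 5.1 Tightness for Function Values

The standard sparsity example [7] applies block by block. Fix $k$, and let $A=I$ and $F=\frac12\|\cdot\|^2$. Let each $g_i$ be the indicator of the unit simplex in $\mathbb R^{2(k+1)}$, so that $C=2N$. Start at a vertex and let the oracle return vertices. Each block of $x^k$ then has at most $k+1$ nonzero entries. Consequently, for all permutations and all stepsizes,
$$
H(x^k)-H^*\ge\frac N{2(k+1)}-\frac N{4(k+1)}=\frac C{8(k+1)}.
$$

### 5.2 Tightness for the Optimality Measure

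The constant $\sqrt{C\Gamma}$ in Theorem 4.5(b) cannot be replaced by $C$. We adapt an idea of [8], in which later steps increase the losses of components that have already been visited. The example uses the freedom to break ties according to the past.

**Proposition 5.1.** *Let $N=2M$ with $M\ge9$, and let $n\ge1$. There exist an instance with globally smooth $F$, a starting point and a tie-breaking rule for which CBCG-P with the stepsize (4.3) satisfies*
$$
\mathbb E\,S(x^k)\ge\frac{\sqrt N\,C}{6(k+1)}\ge\frac{\sqrt{C\Gamma}}{6(k+1)},\qquad 1\le k\le n.
$$

*Proof.* Index the standard basis vectors $e_{l,T,j}$ of $\mathbb R^m$ by a level $l\in\{0,\dots,n\}$, a set $T$ of $M$ blocks, and a block $j\notin T$. Put $u_{l,T}=-M^{-1/2}\sum_{j\notin T}e_{l,T,j}$ and
$$
X_j=\operatorname{conv}\big(\{0\}\cup\{e_{l,T,j}:j\notin T\}\cup\{u_{l,T}:j\in T\}\big).
$$
Let $A_j=I$, let $g_j$ be the indicator of $X_j$, and let $F(w)=\frac12\|w_+\|^2$, where $w_+$ is the positive part of $w$. Then $\nabla F(w)=w_+$ and $L=1$. The nonzero generators of each $X_j$ are orthonormal, so $C=2N$.

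Fix a set $T_0$ of $M$ blocks. Let $x_j^0=e_{0,T_0,j}$ for $j\notin T_0$, and $x_j^0=0$ otherwise. Let $T_{k+1}$ consist of the first $M$ blocks visited in iteration $k$. For $k<n$, prescribe the oracle answer for block $j$ in iteration $k$ as
$$
\begin{cases}
u_{k,T_k},&j\in T_k,\\
0,&j\in T_{k+1}\setminus T_k,\\
e_{k+1,T_{k+1},j},&j\notin T_k\cup T_{k+1}.
\end{cases}
$$
This rule depends only on the past and the current block. We must check that its answers are minimizers.

At level $l$, only the coordinates $(l,T_l,j)$ of $w$ are ever nonzero. At the end of iteration $l$, the positive contribution to such a coordinate is zero if $l=0$, and otherwise at most $\theta_{l-1}(1-\theta_l)\le\theta_l$. The negative contributions sum to $-\sqrt M\theta_l\le-3\theta_l$. In each later iteration $k$, nothing is added at this level, and every contribution is multiplied exactly once by $1-\theta_k\ge1/3$. The coordinate therefore stays nonpositive, including at intermediate points.

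It follows that during iteration $k$, the only generators that can have a negative inner product with $w_+$ are $u_{k,T_k}$ and $u_{k+1,T_{k+1}}$. The second is available only to the blocks in $T_{k+1}$, and they are visited while level $k+1$ is still zero. Hence $u_{k,T_k}$, whose inner product is nonpositive, is a minimizer for $j\in T_k$. For $j\notin T_k$ the minimum is zero, and the prescribed answer attains it.

Finally, let $w=Ax^{k+1}$ and let $U$ be the complement of $T_k\cup T_{k+1}$. For $j\in U$, the coordinate $(k+1,T_{k+1},j)$ of $w$ equals $\theta_k$. Since $Mu_{k+1,T_{k+1}}\in W$,
$$
S(x^{k+1})\ge\langle w_+,\,w-Mu_{k+1,T_{k+1}}\rangle\ge\sqrt M\,\theta_k|U|.
$$
As $\mathbb E|U|=M/2$, we obtain $\mathbb E\,S(x^{k+1})\ge M^{3/2}/(k+2)$. It remains to note that $\sqrt N\,C=4\sqrt2\,M^{3/2}\le6M^{3/2}$. ∎

### 5.3 Fixed Order

Fix $k\ge1$ and an even $N\ge32\ln(k+1)$. Let $X_i=[0,1]$, and let $u$ and $v$ be the means of the first and last $N/2$ coordinates. Consider
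$$
H(x)=\tfrac12(u-v)^2+\frac u{4k}\quad\text{on }X,\qquad x^0=(1,\dots,1).
$$
This is a quadratic instance with $C=4/N$, $H^*=0$ and $h_0=1/(4k)$.

Use the order $1,\dots,N$ and the stepsize (4.3). A coordinate in the first half can decrease only when $u\ge v-1/(4k)$, and one in the second half only when $v\ge u$. A step in iteration $l$ changes a mean by at most $2\theta_l/N$. Thus iteration $l$ lowers $\min\{u,v\}$ by at most $1/(4k)+4\theta_l/N$. After $k$ iterations,
$$
u\ge1-\frac14-\frac{8\ln(k+1)}N\ge\frac12,\qquad\text{so}\qquad H(x^k)-H^*\ge\frac1{8k}=\frac{NC}{32k}.
$$
If also $k\ge N$, Theorem 4.5(c) bounds the expected error of CBCG-P on the same instance by $O(C/k)$. The two variants can therefore differ by a factor of order $N$.

## 6. Discussion and Future Work

### 6.1 Comparison with Existing Results

The constants in [2, Theorems 4.5 and 4.13] satisfy
$$
C_1\ge2LD\|A\|\sum_{i=1}^ND_i\|A_i\|\ge2\Gamma,\qquad NC_2\ge\frac{4N^2L^2D^2\max_i\|A_i\|^2}{\beta_{\min}}\ge4N^2C.
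$$
In the regime discussed there, $A=I$, the diameters are equal and $\beta_i=L$, so that $C=\Gamma=LD^2$. The two bounds of [2] are then of order at least $\sqrt N\,LD^2/k$ and $N^2LD^2/k$, and the short-step bound of [3] is of order $NLD^2/k$. For CBCG-P, Theorem 4.5 gives $17LD^2/(k+1)$. With the adaptive stepsize, case (ii) of Theorem 4.7 gives accuracy $\varepsilon$ after $35LD^2/\varepsilon+4\ln(h_0/\varepsilon)$ iterations. Neither bound depends on $N$.

After $kN$ block updates, the estimate of [9] for RBCG is $2(C_f^\otimes+h_0)/(k+2)$. The product curvature constant $C_f^\otimes$ is at most $C$, with equality in the quadratic case. In that case Theorem 4.5(c) matches this estimate up to an absolute constant for $k\ge(1+\ln N)^2$. For the structured SVM with feature radius $R$ and regularization parameter $\mu$, we have $C\le4R^2/(\mu N)$ [9]. The leading term in the number of oracle calls that CBCG-P needs to reach dual accuracy $\varepsilon$ is therefore $O(R^2/(\mu\varepsilon))$, independently of the size of the training set.

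Our bounds hold in expectation, whereas those of [2, 3] hold for every order. Section 5.3 shows that the constant $C$ cannot be attained for every order.

### 6.2 Future Directions

- **The adaptive stepsize.** We do not know whether the factor $N^{1/3}$ is necessary for the rule (4.8).
- **Smoothness on the feasible set only.** We do not know whether the logarithmic factor $\chi$ can be removed.
- **Affine invariant constants.** For nonquadratic $F$, the constant $C_f^\otimes$ can be smaller than $C$. Our analysis does not determine the best rate of CBCG-P in terms of $C_f^\otimes$ alone.

## Appendix A. Proof of Lemma 2.1(b)

We use the Baillon–Haddad theorem on open sets [14, 18]: if a differentiable convex function $\Phi$ on an open convex subset of a Hilbert space has an $L$-Lipschitz gradient, then
$$
\|\nabla\Phi(u)-\nabla\Phi(v)\|^2\le L\langle\nabla\Phi(u)-\nabla\Phi(v),u-v\rangle
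$$
for all $u,v$ in that set. Apply this to the restriction of $F$ to the relative interior of $W$, whose gradient is $y(\cdot)$. By continuity, the resulting inequality holds on all of $W$.

Let $\phi(\tau)=F(w+\tau(w'-w))$. For $j=0,\dots,r$, put $\tau_j=1-2^{-j}$ and $y_j=y(w+\tau_j(w'-w))$. For $j\ge1$, put $\omega_j=\phi'(\tau_j)-\phi'(\tau_{j-1})\ge0$. The inequality above gives $\|y_j-y_{j-1}\|^2\le L2^{-j}\omega_j$. Since $\phi'$ is nondecreasing,
$$
\mathcal D(w',w)=\int_0^1\big(\phi'(\tau)-\phi'(0)\big)\,d\tau\ge\sum_{j=1}^r(1-\tau_j)\omega_j=\sum_{j=1}^r2^{-j}\omega_j.
$$
The Cauchy–Schwarz inequality now gives $\|y_r-y_0\|^2\le rL\,\mathcal D(w',w)$. Finally, $\|y(w')-y_r\|\le2^{-r}L\|w'-w\|$, and the triangle inequality completes the proof. ∎
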